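# Densest Subgraph in Streaming by Trimming to a Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bahmani, Kumar, and Vassilvitskii showed that $O(\log_{1+\epsilon} n)$ passes and $O(n)$ words of memory suffice to approximate the densest subgraph. The factor is $2+2\epsilon$ for undirected graphs, and also for directed graphs when the ratio between the two sides of an optimal solution is given. It is $3+3\epsilon$ for undirected graphs when the output must have at least $k$ nodes. We prove all three results by one short argument: prescribe how many nodes survive each pass, bound the degree of a removed node by averaging, and add up these degrees. The argument uses no structural property of an optimal solution, no cores, and no case analysis, and it improves $3+3\epsilon$ to $3+2\epsilon$. We also show that the directed ratio need not be given if $O(n+n/\epsilon)$ words are available.

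## 1. INTRODUCTION

The densest subgraph problem asks for a set of nodes that spans as many edges per node as possible. It is used to find communities, link spam, and modules of biological networks, often in graphs whose edges do not fit in memory. Two common variants put a lower bound on the size of the set, or allow the graph to be directed.

Bahmani, Kumar, and Vassilvitskii [3] gave logarithmic-pass algorithms for all three versions, by removing many low-degree nodes at a time. Their algorithms resemble one another, but their proofs do not. The first rests on the minimum degree of an optimal set. The second rests on a lemma about cores from [1]. The third rests on a choice of which side to peel and on two lemmas from [5]. This paper replaces the three proofs by one self-contained count.

### 1.1 Streaming and MapReduce

A streaming algorithm knows the $n$ nodes in advance and reads the edges, in arbitrary order, once per pass. We measure the number of passes and the memory in words, where a word holds a node name, a counter, or a numerical parameter. With one counter per node, a pass computes all degrees in a given induced subgraph, and hence its density. Our algorithms access the edges in no other way. In MapReduce, the same degrees are obtained by grouping edges by endpoint (Section 5.2).

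### 1.2 Our contributions

For every $\epsilon>0$ we prove the following guarantees, each for a deterministic algorithm with $O(n)$ words of memory.

| Problem | Factor | Passes, at most |
|---|---|---|
| Undirected (Theorem 4) | $2+2\epsilon$ | $1+\log_{1+\epsilon} n$ |
| Undirected, at least $k$ nodes (Theorem 5) | $3+2\epsilon$ | $1+\lceil\log_{1+\epsilon}(n/k)\rceil$ |
| Directed, optimal ratio given as in [3] (Theorem 7) | $2+2\epsilon$ | $1+\log_{1+\epsilon} n$ |

Three changes shorten the proofs.

*(1) Sizes are prescribed.* Each pass keeps a stated number of nodes of highest degree, so the pass bound holds by construction. We then bound the number of edges in *every* set, so no lemma about optimal sets is needed.

*(2) The size constraint costs one term.* If we stop at $k$ nodes, the only uncounted edges lie inside the last set, which is itself a feasible solution. This replaces the argument through cores.

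*(3) Directed peeling uses budgets.* The algorithm of [3] steers $|S|/|T|$ toward a target $c$ by choosing a side in each pass. We instead keep *upper bounds* on $|S|$ and $|T|$ whose ratio is exactly $c$ throughout. A bound may exceed $n$. Both sides are then treated alike in every pass, and there are no cases.

The saving is smallest for the unconstrained undirected problem, whose known proof is already short. There we combine two existing ideas, from [8] and [5], and the averaging step of [3] is moved rather than eliminated. The larger savings come from (2) and (3).

The same count proves the guarantees for the unmodified algorithms of [3] (Section 4.4). Budgets also let all guesses of the directed ratio share their passes, in $O(n+n/\epsilon)$ words (Section 5.1). We do not revisit the lower bounds or the experiments of [3].

## 2. RELATED WORK

Removing one node of minimum degree at a time was studied by Asahiro et al. [2]. Charikar [5] proved that it gives a 2-approximation by assigning each edge to the endpoint that leaves first. He also treated the directed density of Kannan and Vinay [9]. Our count of edges is his assignment. The other standard proof follows the first removed node of an optimal set; it appears in Khuller and Saha [10], in [3], and in the survey [11].

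Andersen and Chellapilla [1] obtained the factor 3 for sequential peeling under a size constraint. Their analysis bounds the number of edges lost in passing to a core. We apply that kind of bound directly to the sets the algorithm visits. Chekuri, Quanrud, and Torres [6] extended the analysis of sequential peeling, including the size-constrained version, to supermodular functions. Sawlani and Wang [15] connected the directed and undirected problems by a reduction that introduces node weights.

**Streaming and MapReduce.** Barenboim and Elkin [4] removed low-degree nodes in batches to orient sparse graphs. Goodrich and Pszona [8] removed a fixed fraction of the nodes of smallest degree to compute approximate degeneracy orderings. The removal rule of our Algorithm 1, and the averaging bound for it, are theirs.

The closest recent directed analysis is that of Mitrović et al. [13], who also peel both sides at once. Their thresholds depend on the optimal density as well as the ratio. Their proof uses a lemma on degrees in an optimal pair, a progress lemma, and a stopping rule with two cases. A fixed-threshold analysis for undirected graphs appears in [14]. With randomization and $n\cdot\mathrm{poly}(\log n,1/\epsilon)$ memory, one pass gives a $(1+\epsilon)$-approximation in undirected [7] and directed [12] graphs. These results do not imply the deterministic linear-memory bounds considered here. We have not seen the two-budget algorithm of Section 4.3, or Corollary 8, elsewhere.

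## 3. PRELIMINARIES

Let $G=(V,E)$ have $n\ge1$ nodes. If $G$ is undirected, $E(S)$ denotes the edges with both ends in $S$, and $\deg_S(v)$ counts those incident to $v$. If $G$ is directed, $E(S,T)$ denotes the edges from $S$ to $T$, where $S$ and $T$ may overlap. All proofs also work with nonnegative edge weights, with total weight in place of the number of edges.

DEFINITION 1 (DENSITY, UNDIRECTED). *For nonempty $S\subseteq V$, let $\rho(S)=|E(S)|/|S|$.*

DEFINITION 2 (DENSITY, DIRECTED). *For nonempty $S,T\subseteq V$, let $\rho(S,T)=|E(S,T)|/\sqrt{|S||T|}$.*

An *$\alpha$-approximation* is a feasible solution whose density is at least $1/\alpha$ times that of every feasible solution.

DEFINITION 3 (TRIMMING). *Suppose the nodes of $S$ have nonnegative scores, and let $x>0$ be real. To* trim $S$ to $x$ *is to keep the $\lfloor x\rfloor$ nodes of highest score, or all nodes if $|S|\le x$. Ties are broken by node name.*

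If the scores sum to $M$, then

$$\text{at most } x \text{ nodes remain, and each removed node has score at most } M/x. \tag{3.1}$$

Indeed, if a node of score $d$ is removed, then it and the kept nodes are $\lfloor x\rfloor+1>x$ nodes of score at least $d$, so $xd\le M$.

## 4. ALGORITHMS

Throughout this section $q=1+\epsilon$. Each algorithm *records* some solutions and returns the densest of them, whose density we call $\tilde\rho$. It stores only the best solution so far, the current sets, and their degrees. This takes $O(n)$ words.

### 4.1 Undirected graphs

In each pass we keep the top $1/q$ fraction of the nodes.

---
**Algorithm 1** Undirected graphs.

1. $S\leftarrow V$.
2. While $S\ne\emptyset$:
   - compute $\deg_S$ in one pass, and record $S$;
   - trim $S$ to $|S|/q$, with scores $\deg_S$.
3. Return the densest recorded set.

---

THEOREM 4. *Algorithm 1 finds a $(2+2\epsilon)$-approximation in at most $1+\log_{1+\epsilon}n$ passes.*

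PROOF. After $i$ passes $|S|\le n/q^i$, which gives the pass bound. By (3.1), a node $v$ removed from $S$ has

$$\deg_S(v)\le\frac{2|E(S)|}{|S|/q}\le 2q\tilde\rho. \tag{4.1}$$

Every edge is counted in this degree for the endpoint removed first (for both, in a tie). Summing over the nodes of any set $X$ gives $|E(X)|\le 2q\tilde\rho\,|X|$. □

For $\epsilon\le1/n$, each pass removes a single node, and this becomes Charikar's proof for the sequential algorithm. The streaming theorem thus needs no lemma beyond what its sequential special case needs.

### 4.2 Large dense subgraphs

Now only sets with at least $k$ nodes are feasible, for an integer $1\le k\le n$. We run the same process and stop at size $k$.

---
**Algorithm 2** At least $k$ nodes.

1. $S\leftarrow V$.
2. Repeat:
   - compute $\deg_S$ in one pass, and record $S$;
   - if $|S|=k$, return the densest recorded set;
   - trim $S$ to $\max(k,|S|/q)$, with scores $\deg_S$.

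---

THEOREM 5. *Algorithm 2 finds a $(3+2\epsilon)$-approximation among sets of at least $k$ nodes, in at most $1+\lceil\log_{1+\epsilon}(n/k)\rceil$ passes.*

PROOF. After $i$ trimmings $k\le|S|\le\max(k,n/q^i)$, which gives feasibility and the pass bound. Removed nodes still satisfy (4.1), and their degrees count every edge except those inside the last set. That set is recorded and has $k$ nodes, so it spans at most $\tilde\rho k$ edges. Hence, whenever $|X|\ge k$,

$$|E(X)|\le 2q\tilde\rho\,|X|+\tilde\rho k\le(3+2\epsilon)\tilde\rho\,|X|. \qquad\square$$

A supplementary statement in [3] gives a better factor when the size constraint is slack. It also holds here. We include the argument of [3] for completeness; nothing else depends on it.

LEMMA 6. *If some optimal feasible set $X$ has more than $k$ nodes, then Algorithm 2 finds a $(2+2\epsilon)$-approximation.*

PROOF. Consider the first trimming that removes a node $v\in X$. Just before it, $X\subseteq S$. Since $X\setminus\{v\}$ is feasible, $|E(X)|-\deg_X(v)\le\rho(X)(|X|-1)$. Thus $\rho(X)\le\deg_X(v)\le\deg_S(v)\le2q\tilde\rho$. □

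### 4.3 Directed graphs

As in [3], the algorithm receives a number $c>0$, intended to be the ratio between the two sides of an optimal pair. We maintain real budgets $s\ge|S|$ and $t\ge|T|$ with $s/t=c$. The actual ratio $|S|/|T|$ plays no role.

---
**Algorithm 3** Directed graphs.

1. $S,T\leftarrow V$; $\ s\leftarrow n\max(1,c)$; $\ t\leftarrow s/c$.
2. While $S$ and $T$ are both nonempty:
   - compute the outdegrees and indegrees in $E(S,T)$ in one pass, and record $(S,T)$;
   - using these degrees, trim $S$ to $s/q$ by outdegree and $T$ to $t/q$ by indegree;
   - $s\leftarrow s/q$; $\ t\leftarrow t/q$.
3. Return the densest recorded pair.

---

THEOREM 7. *Algorithm 3 makes at most $1+\log_{1+\epsilon}n$ passes. If $c=|X|/|Y|$ for an optimal pair $(X,Y)$, it finds a $(2+2\epsilon)$-approximation.*

PROOF. After $i$ passes the smaller budget is $n/q^i$, which gives the pass bound. In every pass $|E(S,T)|\le\tilde\rho\sqrt{st}$. By (3.1), the outdegree of a node removed from $S$ and the indegree of a node removed from $T$ are at most

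$$\frac{\tilde\rho\sqrt{st}}{s/q}=\frac{q\tilde\rho}{\sqrt c}\qquad\text{and}\qquad\frac{\tilde\rho\sqrt{st}}{t/q}=q\tilde\rho\sqrt c, \tag{4.2}$$

respectively. Every edge eventually leaves $E(S,T)$, and in that pass it is counted in one of these degrees. Hence, for all $X,Y\subseteq V$,

$$|E(X,Y)|\le q\tilde\rho\left(\frac{|X|}{\sqrt c}+|Y|\sqrt c\right). \tag{4.3}$$

When $c=|X|/|Y|$, the right side equals $2q\tilde\rho\sqrt{|X||Y|}$. □

### 4.4 The original algorithms

The three theorems are now proved. We next check that the argument also covers the algorithms of [3], which remove nodes by a threshold.

Define *threshold trimming* to keep exactly the nodes of score greater than $M/x$. It also satisfies (3.1): if $r\ge1$ nodes are kept, then $rM/x<M$, so $r<x$. Theorems 4 and 7 use nothing about trimming except (3.1), so they hold for this rule too.

*Undirected graphs.* Algorithm 1 with threshold trimming is exactly the first algorithm of [3].

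*Large subgraphs.* The second algorithm of [3] removes a $1-1/q$ fraction of $S$ (which we round up), chosen among nodes of degree at most $2q\rho(S)$. Let $K$ be its last set with at least $k$ nodes. It is reached after at most $\log_q(n/k)$ removals, and all nodes outside $K$ satisfy (4.1). Since $\lfloor|K|/q\rfloor<k$, we have $|K|<qk$. Replacing $\tilde\rho k$ by $\tilde\rho qk$ in the proof of Theorem 5 gives their factor $3+3\epsilon$.

*Directed graphs.* The third algorithm of [3] threshold-trims $S$ to $|S|/q$ if $|S|\ge c|T|$, and otherwise $T$ to $|T|/q$. The removed degrees are at most $q\tilde\rho\sqrt{|T|/|S|}$ in the first case and $q\tilde\rho\sqrt{|S|/|T|}$ in the second. These are within the bounds (4.2), so (4.3) follows. Each pass divides $|S||T|$ by at least $q$, so there are at most $1+2\log_q n$ passes.

## 5. PRACTICAL CONSIDERATIONS

### 5.1 Unknown ratio

The usual way to dispense with $c$ is to try logarithmically many values. Done directly, this multiplies either the passes or the memory by the number of values. With budgets, the memory of all the runs forms a geometric series.

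COROLLARY 8. *For every $\epsilon>0$, a deterministic algorithm that is not given the ratio finds a $(2+2\epsilon)$-approximation in a directed graph, using at most $1+2\log_{1+\epsilon}n$ passes and $O(n+n/\epsilon)$ words.*

PROOF. In this proof let $q=\sqrt{1+\epsilon}$. Run Algorithm 3 simultaneously for all $c=q^h$ with integer $|h|\le\lceil\log_q n\rceil$, and keep a single best pair, of density $\tilde\rho$. This takes at most $1+\log_q n$ passes. For an optimal pair $(X,Y)$, some run has $c\le|X|/|Y|\le qc$. By (4.3),

$$\rho(X,Y)\le q(\sqrt q+1)\tilde\rho\le2q^2\tilde\rho=(2+2\epsilon)\tilde\rho.$$

For the memory, consider the runs with $h\ge0$; the others are symmetric. After $i$ passes, run $h$ has $s=nq^{h-i}$ and $t=nq^{-i}\le s$. Trimming to a budget of at least $n$ removes nothing, and $t$ does not depend on $h$. So all runs with $h\ge i$ have had the same sets so far, and one copy serves them all in the next pass. It therefore suffices to store the unfinished runs with $h\le i$, as lists of nodes with counters. The total length of these lists is at most

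$$\sum_{h=0}^{i}2nq^{h-i}\le\frac{2nq}{q-1}=\frac{2nq(q+1)}{\epsilon}\le\frac{4n(1+\epsilon)}{\epsilon}. \qquad\square$$

### 5.2 MapReduce implementation

Trimming by rank requires a selection among the node degrees. This is harmless in streaming, where the degrees are in memory. In MapReduce it can be avoided by threshold trimming. An iteration of Algorithm 1 or 3 then computes degrees, adds them up, and discards the edges at removed nodes. These are the operations implemented in [3, Section 5.2], each in a constant number of rounds.

For Algorithm 2, one can threshold-trim to $x=\max(k,|S|/q)$ and then restore arbitrary removed nodes until $\lfloor x\rfloor$ are present. This preserves (3.1) and the set sizes, and hence Theorem 5. Like its counterpart in [3], it has to pick a prescribed number of nodes.

## 6. CONCLUSIONS

The three approximation guarantees of [3] follow from the averaging bound (3.1) and from counting each edge at the endpoint that leaves first. A size constraint adds one term to the count. A directed graph calls for two budgets in a fixed ratio. For fixed $\epsilon$, that ratio can be searched for within $O(\log n)$ passes and $O(n)$ words. We do not know whether the memory in Corollary 8 can be made independent of $\epsilon$ while keeping $O(\log_{1+\epsilon}n)$ passes.
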